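# Record Points and the Existence of Minima in Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cambini and Carosi gave two recession conditions which together are necessary and sufficient for a proper lower semicontinuous function $f$ to attain its minimum over a nonempty closed set $D\subseteq\mathbb R^m$. A short, self-contained proof of their theorem is given under the same assumptions. Call a feasible point a record point if it is strictly better than every feasible point of smaller norm. The recession conditions force the set of record points to be bounded, and every nonempty sublevel set contains a record point, so a minimum point exists. The proof needs no regularization and no approximation of the optimal value.

**Key words.** existence of optimal solutions – noncoercive problems – recession function – points of least norm

**AMS Math. Subj. Class.** 90C30, 90C26, 49J45

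## 1. Introduction

When the feasible region is unbounded and the objective function is not coercive, the existence of a minimum depends on the directions in which the recession function vanishes. Sufficient conditions of this kind go back to Baiocchi, Buttazzo, Gastaldi and Tomarelli [2]. Auslender [1] obtained a condition which is both necessary and sufficient. Cambini and Carosi [5, Theorem 5] extended it to a lower semicontinuous function on any nonempty closed subset of $\mathbb R^m$, testing only those sequences along which the function strictly decreases. For later work on existence without coercivity see Penot [6] and Sosa [7].

The proof in [5] minimizes the regularized functions $f(x)+\epsilon_n\|x\|^2$ and studies their minimum points as $\epsilon_n\to0$. A shorter route to existence results goes through points of least norm. These are selected in [2] among the solutions of problems truncated to balls, and by Bertsekas and Tseng [3] in the terms of a nested sequence of closed sets. The latter method adapts to the theorem of Cambini and Carosi, and it gives the simplest proof we know how to draw from earlier work. In each of these approaches one builds a sequence whose values tend to the infimum, and then has to bring it into the form required by the hypothesis.

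The aim of this paper is to prove [5, Theorem 5] without that construction. We keep the idea of taking a point of least norm, which belongs to [2,3], but we work with one fixed set, the set of record points. On this set the function strictly decreases as the norm increases, by definition. This is exactly the monotonicity that the hypothesis asks for.

The theorem is not new, and our contribution is the proof. It uses only the triangle inequality and the compactness of closed bounded sets in $\mathbb R^m$. Remark 1 compares it with the two methods above.

## 2. Preliminaries

Throughout, $X=\mathbb R^m$ has its Euclidean norm, $D\subseteq X$ is nonempty and closed, and $f:X\to\mathbb R\cup\{+\infty\}$ is proper, that is, not identically $+\infty$. The problem of minimizing $f$ over $D$ is called $P_D$, and its solution set is

$$S_D=\{\bar x\in D: f(\bar x)\le f(x)\ \ \forall x\in D\}.$$

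We write $x_n\to_y\infty$ when $x_n\neq0$, $\|x_n\|\to+\infty$ and $x_n/\|x_n\|\to y$. In this case $\|y\|=1$. The *asymptotic cone* of $D$ is

$$D_\infty=\{0\}\cup\{\lambda y:\ \lambda>0,\ x_n\to_y\infty\text{ for some }\{x_n\}\subset D\}.$$

The assumption $D\ne\emptyset$ is implicit in [5], where this cone is defined for nonempty sets only.

**Definition 1 (Cambini and Carosi [5]).** *The recession function of $f$ over $D$ is given, for $y\in D_\infty\setminus\{0\}$, by*

$$f_\infty^D(y)=\|y\|\,\inf\left\{\liminf_{n\to+\infty}\frac{f(x_n)}{\|x_n\|}:\ \{x_n\}\subset D,\ x_n\to_{y/\|y\|}\infty\right\}.$$

*At the origin, $f_\infty^D(0)=0$ if $f$ is bounded below on every bounded subset of $D$ and*

$$\inf\left\{\liminf_{n\to+\infty}\frac{f(x_n)}{\|x_n\|}:\ \{x_n\}\subset D,\ \|x_n\|\to+\infty\right\}>-\infty,$$

*where $\inf\emptyset=+\infty$. In all other cases $f_\infty^D(0)=-\infty$.*

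We set $\ker(f_\infty^D)=\{y\in D_\infty: f_\infty^D(y)=0\}$.

## 3. Record points

The proof is organized around the following notion.

**Definition 2.** *A point $p\in D$ is a record point of $P_D$ if*

$$x\in D,\ \ \|x\|<\|p\|\quad\Longrightarrow\quad f(p)<f(x).$$

*The set of record points is denoted by $R_D$.*

Record points are a variant of the efficient points for the two criteria $\|x\|$ and $f(x)$. Comparing a point with feasible points of smaller norm is also a familiar device in coercivity conditions for variational inequalities (see Bianchi, Hadjisavvas and Schaible [4]).

**Lemma 1.** *Let $f$ be lower semicontinuous. If $R_D$ is bounded, then $S_D\neq\emptyset$.*

*Proof.* Let $B$ be a closed ball containing $R_D$. For each $x\in D$ the set $L(x)=\{w\in D:f(w)\le f(x)\}$ is nonempty and closed, so it has a point $p$ of least norm. This is a record point, because any $w\in D$ with $\|w\|<\|p\|$ lies outside $L(x)$ and so satisfies $f(w)>f(x)\ge f(p)$. The compact sets $L(x)\cap B$, $x\in D$, are therefore nonempty. Since they are totally ordered by inclusion, they have a common point, and such a point belongs to $S_D$. ∎

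The converse, which we shall not need, is immediate: no record point has larger norm than a minimum point. The next examples illustrate the lemma and the role of its assumption.

**Example 1.** Take $D=X=\mathbb R$.

i) For $f(x)=e^{-x}$ we have $R_D=[0,+\infty[$ and $S_D=\emptyset$.

ii) For $f(x)=\max\{1-x,0\}$ we have $R_D=[0,1]$ and $S_D=[1,+\infty[$. Thus $R_D$ can be bounded even when every nonempty sublevel set is unbounded.

iii) For $f(x)=-\lceil |x|\rceil$ we have $R_D=\{0\}$ and $S_D=\emptyset$. Thus lower semicontinuity cannot be omitted from Lemma 1.

## 4. Existence of Optimal Solutions

We can now prove the characterization.

**Theorem 1 (Cambini and Carosi [5, Theorem 5]).** *Let $D\subseteq\mathbb R^m$ be nonempty and closed, and let $f$ be proper and lower semicontinuous. Then $S_D\ne\emptyset$ if and only if conditions i) and ii) below are satisfied.*

*i) $f_\infty^D(y)\ge0$ for every $y\in D_\infty$.*

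*ii) Whenever $\{x_n\}\subset D$, $x_n\to_y\infty$ with $y\in\ker(f_\infty^D)$, and $\{f(x_n)\}$ is strictly decreasing, one can find $\rho_n\in\,]0,1]$ and $v_n,z_n\in X$ with $\|v_n\|=1$ such that the points*

$$w_n=\|x_n\|\,(v_n-\rho_nz_n)$$

*belong to $D$ and, for all large $n$,*

$$\|v_n-z_n\|<1\qquad\text{and}\qquad f(w_n)\le f(x_n).$$

*Proof.* $\Rightarrow$) Let $\bar x\in S_D$. On $D$ the function $f$ is bounded below by the real number $\min\{f(\bar x),0\}$. Every lower limit in Definition 1 is then nonnegative, and i) follows, also at the origin.

Given a sequence as in ii), take $\rho_n=1$, $v_n=y$ and $z_n=y-\bar x/\|x_n\|$. Then $w_n=\bar x\in D$, so $f(w_n)\le f(x_n)$, and $\|v_n-z_n\|=\|\bar x\|/\|x_n\|\to0$.

$\Leftarrow$) By Lemma 1 it is enough to show that $R_D$ is bounded. Suppose it is not. Since the unit sphere is compact, there are record points $x_n$ with strictly increasing norms such that $x_n\to_y\infty$ for some $y\in D_\infty$.

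By Definition 2, $\{f(x_n)\}$ is strictly decreasing. In particular $f(x_n)\le f(x_2)<+\infty$ for $n\ge2$, so $f_\infty^D(y)\le0$, and i) gives $y\in\ker(f_\infty^D)$. Hence ii) applies. For large $n$ it provides $w_n\in D$ with $f(w_n)\le f(x_n)$ and

$$\frac{\|w_n\|}{\|x_n\|}=\|(1-\rho_n)v_n+\rho_n(v_n-z_n)\|\le(1-\rho_n)+\rho_n\|v_n-z_n\|<1.\tag{1}$$

This is impossible, because $x_n$ is a record point. ∎

Estimate (1) is the one used in [5], and the necessity part is essentially theirs. The difference lies in how the sufficiency part reaches (1).

**Remark 1.** The steps which have been removed are the following.

i) The proof in [5] shows that the functions $f(x)+\epsilon_n\|x\|^2$ are supercoercive on $D$, and obtains minimum points $x_n$ from an earlier existence theorem. It then proves that $f(x_n)\to\inf_Df$, that $\{\|x_n\|\}$ is nondecreasing and that $\{f(x_n)\}$ is nonincreasing. Finally it distinguishes a bounded sequence, an unbounded one with eventually constant values, and an unbounded one with a strictly decreasing subsequence of values. The regularized problems, these three properties and this case distinction are all absent here.

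ii) The method of [3], adapted to Theorem 1, starts from levels $\gamma_n\downarrow\inf_Df$ and points $x_n$ of least norm in $\{x\in D:f(x)\le\gamma_n\}$. If $\{x_n\}$ has a bounded subsequence, a passage to the limit gives a solution. Otherwise one sets aside the case in which some $x_n$ is already optimal, and uses $f(x_n)\to\inf_Df$ to extract a subsequence with strictly decreasing values. Only then can ii) be applied. The present proof shares with this one the least-norm selection and the final contradiction. It dispenses with the levels, the case of an optimal term and the extraction of decreasing values, and it replaces the passage to the limit by an intersection of nested compact sets.

The saving is substantial with respect to i). It is smaller with respect to ii), which is already a short argument.

The same computations give the more convenient form of the theorem found in [5].

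**Corollary 1 ([5, Corollary 2]).** *Under the assumptions of Theorem 1, $S_D\neq\emptyset$ if and only if i) holds together with the following condition.*

*ii′) For every sequence $\{x_n\}$ as in ii) there are points $w_n\in D$ such that $\|w_n\|<\|x_n\|$ and $f(w_n)\le f(x_n)$ for all large $n$.*

*Proof.* By (1), ii) implies ii′). Conversely, given $w_n$ as in ii′), the choice $\rho_n=1$, $v_n=y$, $z_n=y-w_n/\|x_n\|$ satisfies ii). The two conditions are thus equivalent, and Theorem 1 applies. ∎

**Remark 2.** The proof of Theorem 1 uses less than is assumed.

i) Condition ii) is applied only to sequences of record points, so it is enough to verify it for these.

ii) The closedness of $D$ and the lower semicontinuity of $f$ enter only through the closedness of the sets $L(x)$, $x\in D$.

iii) No inner product is used, so the Euclidean norm may be replaced throughout by any norm on $\mathbb R^m$.

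## References

1. A. Auslender, "Noncoercive optimization problems", *Math. Oper. Res.*, Vol. 21, no. 4, pp. 769–782, 1996.
2. C. Baiocchi, G. Buttazzo, F. Gastaldi and F. Tomarelli, "General existence theorems for unilateral problems in continuum mechanics", *Arch. Ration. Mech. Anal.*, Vol. 100, pp. 149–189, 1988.
3. D. P. Bertsekas and P. Tseng, "Set intersection theorems and existence of optimal solutions", *Math. Program.*, Vol. 110, pp. 287–314, 2007.
4. M. Bianchi, N. Hadjisavvas and S. Schaible, "Minimal coercivity conditions and exceptional families of elements in quasimonotone variational inequalities", *J. Optim. Theory Appl.*, Vol. 122, pp. 1–17, 2004.
5. R. Cambini and L. Carosi, "Coercivity concepts and recession functions in constrained problems", Report n. 185, Dipartimento di Statistica e Matematica Applicata all'Economia, Università di Pisa, 2000.
6. J.-P. Penot, "Noncoercive problems and asymptotic conditions", *Asymptot. Anal.*, Vol. 49, no. 3–4, pp. 205–215, 2006.
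7. W. Sosa, "From Weierstrass to Ky Fan theorems and existence results on optimization and equilibrium problems", *Pesquisa Operacional*, Vol. 33, 2013.
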